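# Voltage probes and the phase-coherent conductance distribution of a thick disordered wire

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-reversal-symmetric wire is coupled to many single-channel side leads. Used as voltage probes, the leads make it a classical resistor. Closed by mirrors with independent uniform phases, they make it a phase-coherent disordered conductor. We prove that the resistance in the first situation determines the entire conductance distribution in the second. We assume that the scattering is short-ranged, the drain is wide, and the probe resistances obey Ohm's law, all with an accuracy $\varepsilon$ smaller than an inverse power of the logarithm of the number of channels. The transmission eigenvalues then follow the Dorokhov–Mello–Pereyra–Kumar equation, up to an error that vanishes as a power of $\varepsilon$. This holds for any number of source channels and any fixed resistance, hence throughout the crossover from metal to insulator. Neither isotropy nor weak disorder is assumed.

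## I. Introduction

The scaling theory of localization rests on the idea that a disordered conductor is characterized by one number, its Ohmic resistance [1]. Büttiker's voltage probe [2] gives this number an exact meaning, since a conductor covered with probes is a resistor network. Brouwer and Beenakker [3] followed the conductance distribution of a chaotic cavity as a probe is opened, from the broad law of the circular ensemble to a narrow peak at the classical value. Here we go in the opposite direction. We start from the classical network, close the probes, and ask whether the resulting quantum statistics are fixed by what the probes had measured.

For a wire the expected answer is the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [4,5]. With time-reversal symmetry and $N$ transmission eigenvalues $\tau_n=1/(1+\lambda_n)$, it reads

$$
\frac{\partial P}{\partial s}=2\sum_{n=1}^N\frac{\partial}{\partial\lambda_n}\lambda_n(1+\lambda_n)J\frac{\partial}{\partial\lambda_n}\frac PJ,\qquad J=\prod_{m<n}|\lambda_m-\lambda_n|. \tag{1.1}
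$$

The length $s$ is measured here as a resistance, in units of $h/2e^2$. The wire is metallic for $s\ll1$ and insulating for $s\gg1$.

Equation (1.1) is derived by postulating that each thin slice mixes the channels isotropically. Its validity for actual thick wires is supported by the nonlinear $\sigma$ model [6] and by derivations from weaker postulates [7]. Rigorous work on the Anderson model takes the disorder to zero at fixed width [8], and with time-reversal symmetry arrives at an ensemble different from the isotropic one. For Gaussian band matrices the crossover to localization is studied in Ref. [9].

We will derive Eq. (1.1) for random-phase networks [10] whose scattering matrix is deterministic and subject only to conditions on its transmission probabilities. The starting point is the observation of Ref. [3] that a single-channel probe leaves the mean conductance unchanged. In fact one such probe is equivalent to a phase average, although several are not [11]. Closing the probes one at a time is therefore an unbiased random version of Gaussian elimination, which we control by the matrix-martingale method of Kyng and Sachdeva [12]. Related resistor networks occur in recent work on the Anderson model [13].

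The result is stated in Sec. II. In Secs. III and IV we show that the open part of the wire remains Ohmic, even when the closed part has become an insulator. Section V gives estimates for Eq. (1.1) that are uniform in $N$. The identity that takes the place of isotropy is derived in Sec. VI, and the proof is completed in Sec. VII.

## II. Formulation of the problem

Let $S$ be a nonrandom unitary symmetric $M\times M$ matrix. Of its channels, $N\ge1$ form the source, a second group forms the drain, and the others are called probes. If each channel has its own reservoir, the currents and voltages are related by $I=(1-T)V$, with $T_{ij}=|S_{ij}|^2$. Let $R_{ij}$ be the resistance of this network between $i$ and $j$, when no other channel draws current.

We call $S$ a *wire of resistance $s$ and accuracy $\varepsilon$* if the channels have coordinates $x_j\in[0,s]$ with the following properties.

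1. *Contacts.* The source is at $x=0$. The drain is at $x=s$ and has at least $1/\varepsilon$ channels.
2. *Short range.* $S_{ij}=0$ if $|x_i-x_j|>\varepsilon$.
3. *Ohm's law.* For all $i\ne j$,

$$
\big|R_{ij}-2-|x_i-x_j|\big|\le\varepsilon. \tag{2.1}
$$

The term 2 is the resistance of two ideal single-channel contacts. Since the coordinate is a resistance, the cross section and the composition may vary along the wire.

Probe $k$ is *closed* by reflecting its outgoing wave with a uniformly distributed phase $\theta$. The remaining channels then have the unitary symmetric scattering matrix

$$
S'_{ij}=S_{ij}+\zeta S_{ik}S_{kj},\qquad \zeta=\frac{e^{i\theta}}{1-e^{i\theta}S_{kk}}. \tag{2.2}
$$

(If $T_{kk}=1$ nothing changes.) The phase averages are

$$
\langle\zeta\rangle=\langle\zeta^2\rangle=0,\qquad \langle|\zeta|^2\rangle=\eta\equiv(1-T_{kk})^{-1}. \tag{2.3}
$$

Hence $\langle T'_{ij}\rangle=T_{ij}+\eta T_{ik}T_{kj}$, which is Büttiker's three-terminal formula. Different probes receive independent phases. The result of closing a set of probes does not depend on the order.

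Let $r$ be the $N\times N$ reflection matrix of the source, and put $Q=1-rr^\dagger$ and $G=\operatorname{tr}Q$. When all probes are closed, $G$ is the conductance and the eigenvalues of $Q$ are the $\tau_n$. We compare $r$ with the solution of

$$
dr=Q^{1/2}\,dW\,(Q^{1/2})^T,\qquad r(0)=0. \tag{2.4}
$$

Here $W$ is a complex symmetric Brownian matrix, with $dW_{ab}\,d\bar W_{cd}=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})\,dt$ and $dW_{ab}\,dW_{cd}=0$. This is Brownian motion in the Siegel disc $\{r=r^T,\ \|r\|<1\}$, and Eq. (1.1) is its radial part [14]. We denote its generator by $\mathcal L$ and averages at time $s$ by $\langle\cdots\rangle_{N,s}$.

**Theorem.** *There is an absolute constant $\kappa>0$ with the following property. Let $S$ be a wire of resistance $s>0$ and accuracy $\varepsilon\le(\ln M)^{-1/\kappa}$, and close all its probes.*

*(a) Let $f=F(\operatorname{tr}Q,\ldots,\operatorname{tr}Q^p)$, where $F$ and all its derivatives are bounded. Then*

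$$
|\langle f\rangle-\langle f\rangle_{N,s}|\le C\varepsilon^\kappa, \tag{2.5}
$$

*with $C$ depending only on $F$ and, locally uniformly, on $s$. Moreover $\langle f\rangle_{N,s}=\langle f\rangle_{\infty,s}+O(1/N)$, for a limiting distribution that depends on $s$ alone.*

*(b) For fixed $N$ and $s$, the matrix $r$ converges in distribution as $\varepsilon\to0$ to the solution of Eq. (2.4) at time $s$. In particular, its limiting distribution is invariant under $r\to UrU^T$ for unitary $U$.*

As an example, let $A$ be the direct sum of $n$ unitary $2\times2$ Hadamard matrices, and let the permutation $\Pi$ exchange $2a$ and $2a+1$ for $1\le a<n$. Take the tensor product of $A\Pi A^T$ with the $w\times w$ Fourier matrix. This is a chain of $n$ cells of $2w$ channels, with conductance $w$ between adjacent cells. With the source in the first cell and the last cell as drain, it is a wire with $s=(n-1)/w$ and $\varepsilon=1/w$.

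In the proof we may assume that $\varepsilon$ is small. We put

$$
\Lambda=\varepsilon^{-\kappa}\ge\ln M,\qquad K=\Lambda^{61}.
$$

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le C\Lambda^{C'}Y$ with an absolute exponent $C'$. The number $\kappa$ is chosen small compared with the inverses of the finitely many exponents that occur.

For an open channel $j$ outside the source, $v_j\in\mathbb C^N$ denotes the source part of column $j$ of $S$, and $a_j=\|v_j\|^2$. Thus $Q=\sum_jv_jv_j^\dagger$, and closing $k$ gives

$$
r'=r+\zeta v_kv_k^T,\qquad v_j'=v_j+\zeta S_{jk}v_k. \tag{2.6}
$$

It follows that $r$ is a martingale and that $G$ is a nonnegative supermartingale.

We will use Freedman's inequality in Tropp's form [15]. Consider a martingale of scalars, vectors or Hermitian matrices of dimension at most $M$. Suppose that its increments have norm at most $A$ and its predictable quadratic variation has norm at most $V$. Then the probability that it ever moves a distance $y$ is at most

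$$
CM\exp\left(-\frac{y^2}{2V+Ay}\right). \tag{2.7}
$$

## III. Metallic layer

Let $D$ be a set of open channels, and ground all other open channels. The resistance matrix is

$$
g^D=(1-T_{DD})^{-1}=1+\Gamma^D,\qquad \Gamma^D=\sum_{m\ge1}T_{DD}^m.
$$

We omit the label $D$ where possible and write $\|p\|_g^2=p^\dagger gp$.

Given $\gamma\le\Lambda^{-50}$, put $\sigma^2=\Lambda^5\gamma$ and $\pi_i=\sum_{j\in D}T_{ij}^2$. We call $D$ *metallic with parameter $\gamma$* if $g$ exists and, for all $i,j\in D$ and all vectors $p$,

$$
|S_{ij}|\le\tfrac12\sigma,\qquad \pi_i\le\tfrac12\Lambda^2\gamma,\qquad p^\dagger\Gamma p\le\Lambda^{-2}\|p\|_2^2+\gamma\|p\|_1^2. \tag{3.1}
$$

Since $T_{ij}\le\Gamma_{ij}$, it is sufficient that all $\Gamma_{ij}\le\gamma$.

**Lemma 1.** *Let $D$ be metallic, and close the probes of a subset $B\subset D$ in uniformly random order. With probability at least $1-e^{-\Lambda}$, one has at every step, on the part of $D$ that is still open,*

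$$
|S_{ij}-S^0_{ij}|\le\tfrac14\sigma,\qquad \pi_i\le\pi_i^0+\tfrac14\Lambda^2\gamma,\qquad |p^\dagger(g-g^0)p|\le\Lambda^2\sigma\,p^\dagger g^0p. \tag{3.2}
$$

*The superscript 0 marks initial values. On the same event, every probe $j\in D$ satisfies $\|v_j-v_j^0\|\le\Lambda^2\sigma K^{1/2}$ until $G$ first exceeds $K$.*

*Proof.* Stop the process at the first violation of Eq. (3.2). Before that time, $|\zeta|\le2$ and

$$
p^\dagger\Gamma p\le2\Lambda^{-2}\|p\|_2^2+2\gamma\|p\|_1^2,\qquad \Gamma_{ij}=T_{ij}+(TgT)_{ij}\le2\sigma^2. \tag{3.3}
$$

At each step $k$ is uniform among the $n$ open probes of $B$. The sum of $1/n$ over all steps is at most $2\Lambda$.

*Amplitudes.* The martingale $S_{ij}$ has increments at most $2\sigma^2$, with variance at most $(4/n)\sum_kT_{ik}T_{kj}\le4\Lambda^2\gamma/n$. While $G\le K$, the martingale $v_j$ has increments at most $2\sigma K^{1/2}$, with variance at most $4\sigma^2K/n$.

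*The sums $\pi_i$.* Apart from the loss of the term $j=k$, the increment of $\pi_i$ is

$$
4\operatorname{Re}\Big(\zeta S_{ik}\sum_{j\in D\setminus k}T_{ij}\bar S_{ij}S_{kj}\Big)+\rho,\qquad 0\le\rho\le CT_{ik}\sum_{j\in D}T_{kj}T_{ij}+CT_{ik}^2\pi_k.
$$

The first term has mean zero and is $O(\sigma^3)$. By unitarity its mean square is $O(\sigma^6/n)$. The second term is $O(\sigma^4)$. Its mean is $O(\gamma/n)$, by Eq. (3.3) with $p_j=T_{ij}$. The total upward drift of $\pi_i$ is therefore $O(\Lambda\gamma)$.

*Resistances.* Write $T'_{ij}=T_{ij}+\eta T_{ik}T_{kj}+E_{ij}$, where

$$
E_{ij}=2\operatorname{Re}(\zeta S_{ik}\bar S_{ij}S_{kj})+(|\zeta|^2-\eta)T_{ik}T_{kj}.
$$

This matrix has zero phase average. Its rows sum to zero, because $T'$ and $\langle T'\rangle$ are both stochastic.

For a potential $\phi$, extended by zero to the grounded channels, put $\mathcal E_k(\phi)=\sum_jT_{kj}|\phi_j-\phi_k|^2$. If $\phi$ and $\phi'$ are real and harmonic at $k$, then

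$$
\phi^TE\phi'=2\operatorname{Re}\,\zeta\sum_{ij}(\phi_i-\phi_k)S_{ik}\bar S_{ij}S_{kj}(\phi'_j-\phi'_k).
$$

Consequently $|\phi^TE\phi'|\le4[\mathcal E_k(\phi)\mathcal E_k(\phi')]^{1/2}$.

The potential $\phi=gp$ is harmonic at $k$ if $p_k=0$. In that case

$$
\mathcal E_k(gp)\le\sum_{j\in D}T_{kj}|\phi_j|^2\le C\sigma^2\|p\|_g^2.
$$

The last inequality follows by duality: for every unit vector $c$, the vector with components $c_j|S_{kj}|$ has $g$-norm $O(\sigma)$, by Eq. (3.3).

Without $E$, the matrix $1-T'$ would be a Schur complement, whose inverse is the restriction of $g$ to $D\setminus k$. Hence $g'=g(1-X)^{-1}$ on $D\setminus k$, with $X=Eg$. The operator $X$ is self-adjoint for the $g$-norm and has zero phase average. By the preceding bounds, $\|X\|=O(\sigma^2)$ and $\|Xp\|_g^2\le C\sigma^2\mathcal E_k(gp)$.

Let $Y=g'-g$, with a zero row and column at $k$, and define $\omega_k(p)^2=\mathcal E_k(gp)+|p_k|^2$. Since $g\ge\frac12$ and $g_{kk}\le2$, we obtain for arbitrary $p$ and $p'$

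$$
\begin{aligned}
|p^\dagger Yp'|&\le C\sigma\min\{\omega_k(p),\sigma\|p\|_g\}\,\|p'\|_g,\\
|p^\dagger\langle Y\rangle p'|&\le C\sigma^2\omega_k(p)\,\omega_k(p'),\\
\sum_k\omega_k(p)^2&\le4\|p\|_g^2.
\end{aligned} \tag{3.4}
$$

Extend each form $Y$ to the initial space by $g^0$-orthogonal projection. The $g$- and $g^0$-norms are equivalent by Eq. (3.2). The resulting operators therefore have norm $O(\sigma^2)$, and their conditional means and mean squares have norm $O(\sigma^2/n)$. Their sum agrees with $g-g^0$ on the open channels.

In each of these cases the exponent in Eq. (2.7), for the deviation claimed, is at least $\Lambda^2/C$. A union bound over $i$ and $j$ completes the proof. ∎

## IV. Long wire

Lemma 1 applies only to a layer of small resistance. To use it repeatedly we need Ohm's law next to a region that has already been closed. Choose, within factors of two,

$$
\delta\simeq\varepsilon^{1/2},\qquad \Delta\simeq\varepsilon^{1/4},\qquad s_0\simeq\Lambda^{-60},
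$$

with $\Delta/\delta$, $s_0/\Delta$ and $s/\Delta$ integers. We divide the probes into *layers* of length $\delta$ and *blocks* of length $\Delta$.

In the original network, two vectors with zero sum satisfy

$$
p^T(1-T)^{-1}p'=-\tfrac12\sum_{ij}p_iR_{ij}p'_j.
$$

Let $h$ be the uniform probability vector on the drain, let $e_l$ be a basis vector, and fix $b\le s$. We insert Eq. (2.1) to find the potential of the current $e_l-h$, and subtract $e_l$ from it. After adding a constant, this gives for each channel $l$ a function $\psi^l$ with

$$
(1-T)\psi^l=Te_l-h,\qquad \psi_i^l=b-\max(x_i,x_l)+O(\varepsilon). \tag{4.1}
$$

By the short-range condition, it follows that all $T_{il}=O(\varepsilon)$. If $D$ consists of all channels with $x\le b<s$, the maximum principle gives

$$
\Gamma^D_{il}=b-\max(x_i,x_l)+O(\varepsilon). \tag{4.2}
$$

Grounding the source can only decrease these entries.

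Now close the probes with $x\le c$. This changes $S_{ij}$ only if both $x_i$ and $x_j$ are at most $c+\varepsilon$. In particular, $a_j=0$ for $x_j>c+\varepsilon$.

**Lemma 2.** *Let $B$ and $D$ be the sets of open probes with $x\le c+\delta$ and $x\le b$, where $c+2\delta\le b\le s$. Suppose that $g^B$ exists. Then $g^D$ exists, and the entries of $g^D-(g^B\oplus1)$ lie between $0$ and $2(b-c)$. For $i\in D$ and $l\in D\setminus B$,*

$$
\Gamma^D_{il}=b-\max(x_i,x_l)+(b-c)\,O\big(\varepsilon/\delta+(g^Da)_i\big). \tag{4.3}
$$

*The same holds for $c=0$ with no probe closed.*

*Proof.* Let $\psi^*$ be the function (4.1) for a source channel. Put $\vartheta=C_1\varepsilon/\delta$, with $C_1$ a large constant, and

$$
A_\pm=b-x_l\pm\vartheta(b-c-\delta/2).
$$

For $x>c+\delta$ define $\Psi_\pm=\psi^l\pm\vartheta\psi^*$. On $B$ define

$$
\Psi_+=\min(\psi^l+\vartheta\psi^*,A_+),\qquad \Psi_-=\max(\psi^l-\vartheta\psi^*,A_-).
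$$

On the source put $\Psi_\pm=0$.

By Eq. (4.1), the truncation has no effect for $x\ge c+3\delta/4$, while $\Psi_\pm=A_\pm$ on the probes with $x\le c+\delta/4$. In a row $i$ with $x_i\le c+\varepsilon$ we thus have $[(1-T)\Psi_\pm]_i=A_\pm a_i$, whatever the closing has done. The other rows are those of the original network. A minimum of harmonic functions is superharmonic and a maximum is subharmonic, so on $D$

$$
(1-T)\Psi_+\ge Te_l,\qquad (1-T)\Psi_-\le Te_l+(b-c)a.
$$

Both functions are $O(\varepsilon)$ on the grounded channels coupled to $D$. Hence $\Gamma^D_{il}\le(\Psi_+)_i+O(\varepsilon)\le2(b-c)$.

For $i,j\in B$, decompose the random walk from $j$ at its first exit from $B$. If $h_j(l)$ is the probability of exit at $l$, the symmetry of $T$ gives

$$
\Gamma^D_{ij}=\Gamma^B_{ij}+\sum_{l\in D\setminus B}h_j(l)\,\Gamma^D_{il},\qquad \sum_{l\in D\setminus B}h_j(l)=1-(g^Ba)_j. \tag{4.4}
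$$

This proves the first two assertions. Comparison with $\Psi_-$ gives the lower bound in Eq. (4.3). ∎

We first consider the beginning of the wire. For $c=s_0$ or $2s_0$, apply Lemma 1 with $B$ the probes in $[0,c]$ and $D$ their union with the source. By Eq. (4.2) we may take $\gamma=2c$.

After the closing, $1/G$ is the minimum of $p^\dagger gp$ over source vectors with $\sum_ip_i=1$. For $g^0$ the minimizer is nonnegative, because it is a distribution of currents into grounded terminals. Equation (4.2) therefore gives, with probability at least $1-e^{-\Lambda}$,

$$
1/G=\big(1/N+c+O(\varepsilon)\big)\big(1+O(\Lambda^{-20})\big). \tag{4.5}
$$

In particular $G\le2/s_0$ at $c=s_0$. For any subsequent order of closing that is independent of the phases, the maximal inequality for supermartingales yields

$$
\operatorname{Prob}(G\text{ ever exceeds }K\text{ after }s_0)=O(1/\Lambda). \tag{4.6}
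$$

**Lemma 3.** *With probability $1-O(1/\Lambda)$, the following holds for every multiple $c$ of $\Delta$ in $[2s_0,s)$. When the probes with $x\le c$ are closed, the next block $D$ satisfies*

$$
G\le K,\qquad a_j\lesssim\delta,\qquad \Gamma^D_{ij}\le3\Delta,\qquad \Gamma^D_{ij}=\Delta+\tilde O(\Delta^2)\ \text{ if }a_ia_j\ne0. \tag{4.7}
$$

*Proof.* Close the layers $B_1,B_2,\ldots$ in turn. We show by induction that, just before $B_m$ is closed, $B_m\cup B_{m+1}$ is metallic with parameter $12\delta$ and

$$
p^\dagger\Gamma^{B_m}p\le\Lambda^{-2}\|p\|_2^2+8\delta\|p\|_1^2. \tag{4.8}
$$

For $m=1$ this follows from Eq. (4.2).

Suppose it holds for $m$. By Lemma 2, the matrix $\Gamma^{B_m\cup B_{m+1}}$ has entries at most $4\delta$ on $B_{m+1}$. This bound does not involve the constants in Eq. (4.8), so errors do not accumulate. The last inequality in Eq. (3.2) gives Eq. (4.8) for $m+1$, and Lemma 2 then gives the third condition in Eq. (3.1).

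The amplitudes within $B_{m+1}\cup B_{m+2}$ had their original values, of order $\varepsilon^{1/2}$, before $B_m$ was closed. Only those within $B_{m+1}$ have changed since. The first two inequalities in Eq. (3.2) thus give the other two conditions in Eq. (3.1). The induction fails with probability at most $(s/\delta)e^{-\Lambda}$.

The vectors $v_j$ in $B_{m+1}$ vanished before $B_m$ was closed. Lemma 1 and Eq. (4.6) therefore give $a_j\lesssim\delta$ for $c\ge2s_0$.

By Eq. (3.3), the first layer $B$ of the block has $\Gamma^B_{ij}\lesssim\delta$. Lemma 2 gives $\Gamma^D_{ij}\le3\Delta$, and so $(g^Ba)_i\lesssim\delta$ and $(g^Da)_i\lesssim\Delta$. Substitution of Eq. (4.3) into Eq. (4.4) proves the last statement in Eq. (4.7), since $\delta\simeq\Delta^2$. ∎

## V. Isotropic wire

Equation (2.4) lengthens a wire at its far end, and its coefficients are singular where a transmission eigenvalue vanishes. To obtain estimates uniform in $N$, we lengthen it at the near end instead:

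$$
dr=r\,dW\,r-dW^\dagger-(N+1)\,r\,dt. \tag{5.1}
$$

The solution is $r=r_1r_2^{-1}$, where $dr_1=-dW^\dagger r_2$ and $dr_2=-dW\,r_1$. Up to a scalar factor this is a flow in the symplectic group. It acts by holomorphic automorphisms of the closed disc.

By Itô's formula, the traces $m_p=\operatorname{tr}Q^p$ have the same drift under Eqs. (2.4) and (5.1), namely

$$
p\Big[\sum_{a=1}^{p-1}m_{p-a}(m_a-m_{a+1})+(p-1)(m_p-m_{p+1})-m_1m_p-m_{p+1}\Big]. \tag{5.2}
$$

They also have the same covariations, $dm_p\,dm_q=4pq(m_{p+q}-m_{p+q+1})\,dt$. The two generators therefore agree on smooth functions invariant under $r\to UrU^T$.

Let $u(t,r)$ be the average of $f$ at time $t$ under Eq. (5.1), started at $r$. It is invariant, and the proof below shows that it is smooth. Hence

$$
\partial_tu=\mathcal Lu,\qquad u(0,r)=f(r),\qquad u(s,0)=\langle f\rangle_{N,s}. \tag{5.3}
$$

**Lemma 4.** *For $t\le s$, the derivatives of $u$ with respect to $r$ of order at most four are bounded, uniformly in $N$, when the directions are measured in the trace norm. For $s/2\le t\le s$,*

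$$
|u(t,r)-u(t,0)|\le C\Big(\frac1{1+G}-\frac1{1+N}\Big). \tag{5.4}
$$

*Proof.* A symmetric matrix of unit trace norm is a convex combination of matrices $vv^T$ with $\|v\|=1$, so it suffices to consider these directions. The corresponding derivative of $r_t$ is $yy^T$, where

$$
dy=r\,dW\,y-\tfrac12(N+1)\,y\,dt,\qquad y(0)=v.
$$

For several directions, put $\mu_{ab}=\int y_a^T\,dW\,y_b$. Differentiation in direction $c$ sends $y_a$ to $y_c\mu_{ac}$ and $\mu_{ab}$ to $\mu_{ac}\mu_{bc}$. Every derivative of $r_t$ is thus a sum of terms $y_ay_b^T$ multiplied by products of the $\mu$'s.

The drift of $\|y\|^2$ is

$$
(\operatorname{tr}r^\dagger r-N-1)\|y\|^2+\|r\bar y\|^2\le-G\|y\|^2,
$$

and its quadratic variation is at most $4\|y\|^4dt$. Therefore

$$
\|y_t\|^2\le\exp\Big(X_t-\int_0^tG\,dt'\Big), \tag{5.5}
$$

where $X$ is a martingale with quadratic variation at most $4t$. All moments of $y$ and $\mu$ are consequently bounded uniformly in $N$. The derivatives of $f$ are bounded in the trace norm because $\|r\|\le1$. This proves the first assertion.

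By Eq. (5.2), the drift of $G$ is $-G^2-m_2$. Applying Itô's formula to $\ln G$ gives

$$
\exp\Big(-\int_0^tG\,dt'\Big)\le\frac{G_t}{G_0}\,e^{3t-X'_t},
$$

where the martingale $X'$ also has quadratic variation at most $4t$. Furthermore,

$$
\partial_t\langle G^4\rangle\le-4\langle G^4\rangle^{5/4}+24\langle G^4\rangle,
$$

so $\langle G_t^4\rangle\le C(1+t^{-4})$ for every initial condition. Together with Eq. (5.5), this gives $\langle\|y_t\|^4\rangle\le C(1+G_0)^{-2}$ for $s/2\le t\le s$.

Take $r$ diagonal and vary one entry $z$. Since the flow is holomorphic,

$$
|\partial_z\partial_{\bar z}u|\le C\langle\|y_t\|^4\rangle\le C(1+G)^{-2}.
$$

The function $u$ depends on $z$ only through $\tau=1-|z|^2$, and $\partial_z\partial_{\bar z}u=\partial_\tau[(1-\tau)\partial_\tau u]$. Integration from $\tau=1$ gives $|\partial_\tau u|\le C(1+G)^{-2}$. Raising the eigenvalues to 1, one after the other, proves Eq. (5.4). ∎

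We note two consequences. Equation (5.2) shows that $\mathcal L(1+G)^{-1}$ is bounded, so Eq. (5.4) and the Markov property give

$$
|u(s,0)-u(s-2s_0,0)|\le Cs_0. \tag{5.6}
$$

Next, the $N$-channel process (2.4) is also the $N'$-channel process started with $N'-N$ totally reflecting channels. Hence $|\langle f\rangle_{N,s}-\langle f\rangle_{N',s}|\le C/N$ for $N'>N$. The bound on $\langle G^4\rangle$ gives tightness, which proves the last statement of part (a).

## VI. Reflection from one block

In this section $u$ is any bounded smooth function of $r$ with the derivative bounds of Lemma 4. Write $v\odot v'=\frac12(vv'^T+v'v^T)$, and define a symmetric bilinear form on matrices by

$$
\mathcal H(vw^\dagger,v'w'^\dagger)=\partial_z\partial_{\bar z'}\,u(r+z\,v\odot v'+z'\,w\odot w')\big|_{z=z'=0}.
$$

It is bounded in the trace norm, and

$$
\mathcal H(vw^\dagger,v'w'^\dagger)=\mathcal H(v'w^\dagger,vw'^\dagger),\qquad \mathcal Lu=2\mathcal H(Q,Q). \tag{6.1}
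$$

Put $q_j=v_jv_j^\dagger$. By Eqs. (2.3) and (2.6), closing a probe $k$ with $|\zeta|\le2$ changes the average of $u$ by

$$
\eta\,\mathcal H(q_k,q_k)+O(a_k^3). \tag{6.2}
$$

This involves a fourth moment of the amplitudes, which is usually fixed by postulating isotropy. We instead cancel it against the change of a corrector [16]. For families of matrices $\alpha_i,\beta_j$ and a scalar matrix $Z$, write $[\alpha,Z\beta]=\sum_{ij}Z_{ij}\mathcal H(\alpha_i,\beta_j)$. The corrector is

$$
\chi=[q,(1+2\Gamma)q], \tag{6.3}
$$

summed over the open probes of the block. The factor 2 counts each path together with its time reverse.

**Lemma 5.** *Let a block $D$ satisfy Eq. (4.7), and close it in uniformly random order. Then*

$$
\langle u(r_{\rm final})\rangle-u(r)=\Delta\,\mathcal Lu(r)+\tilde O(\Delta^{3/2})+O(P_K), \tag{6.4}
$$

*where $P_K$ is the probability that $G$ exceeds $K$ during the closing.*

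*Proof.* Apply Lemma 1 with $\gamma=3\Delta$, and stop if its conclusions fail or $G$ exceeds $K$. Until then $a_j\lesssim\sigma^2$ and $\sum_ja_j\lesssim1$. We will show that the phase-averaged increments of $u+\chi$, summed over all choices of $k$, are $\tilde O(\sigma^3)$.

*Size of the terms.* For $j\ne k$ one has $q'_j=q_j+d_j+\hat d_j$, where

$$
d_j=\zeta S_{jk}v_kv_j^\dagger+\text{h.c.},\qquad \hat d_j=|\zeta|^2T_{jk}\,q_k.
$$

Let $|\alpha|_1$ and $|\alpha|_2$ be the $\ell^1$ and $\ell^2$ norms of the sequence of trace norms of the $\alpha_j$, and put $|\alpha|_*=|\alpha|_2+\sigma|\alpha|_1$. Then

$$
\begin{gathered}
|q|_1\lesssim1,\qquad |d|_1\lesssim a_k^{1/2},\qquad |\hat d|_1\lesssim a_k,\\
|q|_*\lesssim\sigma,\qquad |d|_*\lesssim\sigma a_k^{1/2},\qquad |\hat d|_*\lesssim\sigma a_k.
\end{gathered} \tag{6.5}
$$

Equations (3.3) and (3.4), the latter applied to one row of $Y$ at a time, give

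$$
|[\alpha,(1+2\Gamma)\beta]|\lesssim|\alpha|_*|\beta|_*,\qquad |[\alpha,Y\beta]|\lesssim\sigma^2|\alpha|_1|\beta|_*. \tag{6.6}
$$

*The cancellation.* First hold $\mathcal H$ fixed. Deleting $q_k$ changes $\chi$ by

$$
-(1+2\Gamma_{kk})\mathcal H(q_k,q_k)-4\sum_{j\ne k}\Gamma_{kj}\mathcal H(q_k,q_j).
$$

The term $2[d,(1+2\Gamma)q]$ has zero average. For $j\ne k$ we have $\eta\sum_{i\ne k}T_{ki}g_{ij}=\Gamma_{kj}$. With all sums restricted to $D\setminus k$, this gives

$$
2\langle[\hat d,(1+2\Gamma)q]\rangle=\sum_{j\ne k}(4\Gamma_{kj}-2\eta T_{kj})\,\mathcal H(q_k,q_j).
$$

The exchange symmetry (6.1) gives

$$
\langle[d,d]\rangle=2\eta\sum_{j\ne k}T_{kj}\,\mathcal H(q_k,q_j).
$$

The sums over $j$ in these three expressions cancel exactly. Adding Eq. (6.2), we find that the mean increment of $u+\chi$ is

$$
\begin{aligned}
&(\eta-1-2\Gamma_{kk})\mathcal H(q_k,q_k)+O(a_k^3)+\langle[\hat d,(1+2\Gamma)(\hat d+2d)]\rangle\\
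&\qquad+2\langle[d,\Gamma d]\rangle+2\langle[q',Yq']\rangle.
\end{aligned} \tag{6.7}
$$

By Eqs. (6.5) and (6.6), every term is $\tilde O(\sigma^3a_k)$, except $[d,\Gamma d]$, $[q,Yq]$ and $[q,Yd]$. These three become small after summation over $k$.

*The term $[d,\Gamma d]$.* Its average is $2\eta\,\mathcal H(q_k,Z_k)$, where

$$
Z_k=\sum_{i,j\ne k}\Gamma_{ij}\bar S_{ik}S_{jk}\,v_iv_j^\dagger.
$$

Factor $\Gamma=(Tg^{1/2})g^{1/2}$. The rows of the two factors have norms $O(\sigma)$ and $O(1)$. The matrix $S_{DD}$ with its diagonal removed has norm at most 2. The Cauchy–Schwarz inequality, in $k$ and in the intermediate index of the factorization, gives

$$
\sum_k\|Z_k\|_{\rm tr}\le4\Big(\sum_i(TgT)_{ii}\,a_i\Big)^{1/2}\Big(\sum_jg_{jj}\,a_j\Big)^{1/2}\lesssim\sigma.
$$

Since $a_k\lesssim\sigma^2$, the contribution is $\tilde O(\sigma^3)$.

*The term $[q,Yq]$.* Let $\Omega_k$ be the supremum of $\omega_k(p)$ over vectors with $|p_j|\le a_j$. Writing $gp=p+\sum_lp_l\Gamma e_l$, we obtain

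$$
\Omega_k\le C\Big(a_k^2+\sum_{j\in D}T_{kj}a_j^2\Big)^{1/2}+\sum_la_l\,\mathcal E_k(\Gamma e_l)^{1/2}.
$$

Now $\sum_k\mathcal E_k(\Gamma e_l)\le2(TgT)_{ll}=O(\sigma^2)$, so Minkowski's inequality gives $\sum_k\Omega_k^2\lesssim\sigma^2$. By Eq. (3.4),

$$
\sum_k|[q,\langle Y\rangle q]|\lesssim\sigma^2\sum_la_l\sum_k\omega_k(e_l)\,\Omega_k\lesssim\sigma^3.
$$

*The term $[q,Yd]$.* We have

$$
|[q,Yd]|\lesssim a_k^{1/2}\sum_la_l\Big\|\sum_jY_{lj}\bar S_{jk}v_j\Big\|.
$$

The norm of a vector $y$ is a fixed multiple of the mean of $|\xi^\dagger y|$ over a standard complex Gaussian vector $\xi$. The scalar family $p'_j=\bar S_{jk}\,\xi^\dagger v_j$ has mean $g$-norm $\tilde O(\sigma)$. By Eq. (3.4), the sum over $l$ is therefore $\tilde O(\sigma^2\Omega_k)$. The contribution is $\tilde O\big(\sigma^2\sum_ka_k^{1/2}\Omega_k\big)=\tilde O(\sigma^3)$.

*The change of $\mathcal H$.* By the bounds on the third and fourth derivatives of $u$,

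$$
\mathcal H'-\mathcal H=\zeta\mathcal H_1+\bar\zeta\mathcal H_2+O(a_k^2),
$$

where $\mathcal H_1$ and $\mathcal H_2$ have norm $O(a_k)$ and do not depend on the phase. For any form of unit norm, Eqs. (6.5) and (6.6) show that expression (6.3) is $\tilde O(\sigma^2)$ and changes by $\tilde O(\sigma^3)$ in one step. Since $\langle\zeta\rangle=0$, the mean contribution is $\tilde O(\sigma^3a_k)$.

*Summation.* The drift of $u+\chi$ is thus $\tilde O(\sigma^3/n)$ per step, and $\tilde O(\Delta^{3/2})$ in total. At the end $\chi=0$. At the start, Eq. (4.7) gives

$$
\chi=2\Delta\,\mathcal H(Q,Q)+\tilde O(\Delta^2)=\Delta\,\mathcal Lu+\tilde O(\Delta^2).
$$

Both $u$ and $\chi$ are bounded up to the stopping time, so stopping costs $O(P_K+e^{-\Lambda})$. ∎

## VII. Conductance distribution

We can now prove the theorem. Let $r_c$ be the reflection matrix when the probes with $x\le c$ are closed, and put $U_c=u(s-c,r_c)$, with $u$ as in Sec. V. Close the blocks from $c=2s_0$ onwards. Stop if Eq. (4.7) fails at the start of a block or if $G$ exceeds $K$. By Lemma 3 and Eq. (4.6), this has total probability $O(1/\Lambda)$.

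Lemma 4 gives $|\partial_t^2u|=|\mathcal L^2u|\le C(1+G)^4$. The change of the time argument in $U_c$ therefore cancels the term $\Delta\,\mathcal Lu$ in Eq. (6.4), with an error $\tilde O(\Delta^2)$. Summation over at most $s/\Delta$ blocks yields

$$
\langle f\rangle=\langle U_s\rangle=\langle U_{2s_0}\rangle+\tilde O(\Delta^{1/2})+O(1/\Lambda). \tag{7.1}
$$

By Eqs. (4.5), (5.4) and (5.6), $\langle U_{2s_0}\rangle=u(s,0)+O(1/\Lambda)$. Since $\Delta^{1/2}\simeq\varepsilon^{1/8}$, all errors are $O(\varepsilon^\kappa)$ when $\kappa$ is small enough. This proves part (a).

For fixed $N$, Lemma 5 applies to every smooth function on the closed disc, because its proof did not use invariance. Equation (4.5) shows that $r_{2s_0}\to0$ in probability. By the standard diffusion approximation [17], the processes $r_c$ are tight, and every limit solves the martingale problem for $\mathcal L$ from the origin. That solution is unique, since $\mathcal L$ is smooth and elliptic in the open disc and its Brownian motion does not reach the boundary in finite time. This proves part (b). ∎

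For a single-channel source, Eq. (1.1) is the heat equation on the hyperbolic plane, whose solution is known [18]. All wires covered by the theorem then have the limiting conductance distribution

$$
P(G)=\frac{e^{-s/2}}{4\sqrt\pi\,s^{3/2}G^2}\int_{y_0}^\infty\frac{y\,e^{-y^2/8s}\,dy}{\sqrt{\cosh y-\cosh y_0}},\qquad \cosh y_0=\frac2G-1. \tag{7.2}
$$

Seen through one channel, a thick wire has the statistics of a strictly one-dimensional one.

## VIII. Conclusion

We have proved one-parameter scaling for thick, short-ranged random-phase wires with time-reversal symmetry and a wide drain. The resistance $s$ measured with voltage probes fixes the joint distribution of all transmission eigenvalues of the coherent wire. For a narrow source the distribution also depends on the number $N$ of source channels, and for a wide source it depends on $s$ alone. No isotropy postulate is needed, because the fourth moment that drives the scaling flow is determined by the classical resistance matrix, through Eq. (6.3).

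The proof uses the symmetry of $S$, ideal coupling of the probes, and uniformly distributed phases. It does not cover a magnetic field, spin-orbit scattering, or the Anderson Hamiltonian. Films and bulk samples at resistances of order unity are also excluded, since they do not obey the one-dimensional law (2.1).
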